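# Slow Convergence in Schelling Games with Continuous Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Schelling's model explains residential segregation as the result of selfish relocations. Bilò et al. (IJCAI 2023) extended it to real-valued types. For agents who mind their most different neighbor, they proved that improving swaps always converge and that an equilibrium can be constructed in linear time. They gave no polynomial bound on the time that the agents themselves need.

We show that there is none. For every fixed $\Delta\ge3$, we construct games with $n$ agents on $\Delta$-regular graphs, and initial placements, from which *every* sequence of improving swaps needs $2^{\Omega(\sqrt{n/\log n})}$ steps to reach an equilibrium. Predicting the outcome is PSPACE-complete. The types in these games have polynomially many bits. Among regular graphs the degree is optimal, since on cycles at most $n^3$ improving swaps can occur. For improving jumps, we prove a lower bound of $\Omega(2^{n/3})$ and PSPACE-completeness on graphs of bounded degree with linearly many empty nodes. There, types with $O(\log n)$ bits suffice.

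## 1 Introduction

"Rome was not built in a day", and neither are segregated neighborhoods. Schelling [1971] explains them by a process: discontent residents move, this makes others discontent, and eventually the city settles. An equilibrium supports this explanation only if the residents can reach it in reasonable time.

Bilò et al. [2023] introduced Schelling games in which a type is a real number, such as an income or a political position. Their strongest results concern the *Maximum Type-Distance Game*, where an agent pays the largest type-difference to a neighbor. On every graph, improving swaps converge (their Proposition 2), and placing the sorted agents in breadth-first order gives a swap equilibrium (their Theorem 1). Improving jumps converge as well if isolated agents are happy (their Proposition 5). The authors point out that their argument does not guarantee fast convergence.

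Two facts suggest that it might be improved. Preferences on a line are so structured that equilibria are found in linear time. Moreover, for the related Cutoff Game, the same paper proves convergence after $O(\Delta n)$ swaps on $\Delta$-regular graphs. We show that, nevertheless, the agents of the Maximum Type-Distance Game can be forced to carry out an arbitrary polynomial-space computation before they settle.

### 1.1 Model

A game consists of a connected undirected graph $G$ and $n$ agents with types $t(i)\in[0,1]$. A *strategy profile* places the agents on distinct nodes. The *cost* of agent $i$ is the maximum of $|t(i)-t(j)|$ over all agents $j$ on adjacent nodes. An increasing affine map of the types changes no preference, so our constructions use integer types.

In the swap game, *S-MDG*, all nodes are occupied. Any two agents may exchange their nodes, and this swap is *profitable* if both strictly decrease their cost. In the jump game, *J-HIS-MDG*, an agent may move to any empty node, and this jump is *profitable* if it strictly decreases her cost. Isolated agents pay $0$. A profile without profitable moves is a *swap equilibrium (SE)* or a *jump equilibrium (JE)*, respectively.

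An *improving sequence* is a sequence of profitable moves. It is *maximal* if it ends in an equilibrium. We study the following problem, with types encoded in binary.

> **Outcome.** Given a game, a profile $\sigma$, an agent $i$ and a node $v$, does some maximal improving sequence from $\sigma$ end with $i$ on $v$?

The moves can be guessed one at a time, so Outcome is in NPSPACE $=$ PSPACE.

### 1.2 Related Work

Schelling games with discrete types go back to Chauhan et al. [2018] and Agarwal et al. [2021]. Echzell et al. [2019] give polynomial convergence bounds for some variants and improving cycles for others. For single-peaked utilities, Friedrich et al. [2023] show that it is NP-hard to decide whether improving jumps can reach an equilibrium. In our games, every improving sequence can be extended to reach one.

Two recent papers use the same cost function as we do. De la Haye et al. [2026] prove convergence on disjoint cliques. Rodríguez [2024] proves that swaps converge for seat arrangements with symmetric preferences and worst-neighbor utility, again without a polynomial bound. The S-MDG is the one-dimensional case of his model, so our lower bound applies to his procedure. We know of no earlier superpolynomial lower bound for the S-MDG or the J-HIS-MDG.

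Exponential lower bounds for all pivot rules usually come from tight PLS-reductions [Schäffer and Yannakakis, 1991]. Scheder and Tantow [2025] give such reductions for lexicographic objectives. For Local Max-Cut, all improving sequences are short on cubic graphs [Poljak, 1995], while all can be exponentially long at maximum degree four [Monien and Tscheuschner, 2010]. Heimann et al. [2026] obtain the latter behavior for weighted constraints along a path. In these problems, weights can be chosen independently of each other. Here, each agent has just one number, and moves are not confined to a gadget.

We borrow standard ideas from asynchronous circuits [Muller and Bartky, 1959]. Our relays behave like Muller C-elements, and Appendix A uses set-reset latches, return-to-zero handshakes and the reflected Gray code.

### 1.3 Our Contribution

Table 1 summarizes our results. The lower bounds hold for every maximal improving sequence from a suitable initial profile, so no rule for selecting moves avoids them. In particular, unless P $=$ PSPACE, the algorithm of Bilò et al. cannot be replaced by a polynomial-time algorithm that returns a SE reachable from a given profile, even on cubic graphs.

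| Game | Graphs | Length of maximal sequences | Outcome |
|---|---|---|---|
| S-MDG | 2-regular | always at most $n^3$ (Prop. 1) | |
| S-MDG | $\Delta$-regular, fixed $\Delta\ge3$ | all can be $2^{\Omega(\sqrt{n/\log n})}$ (Thm. 1) | PSPACE-complete |
| J-HIS-MDG | bounded degree | all can be $\Omega(2^{n/3})$ (Thm. 2) | PSPACE-complete |

*Table 1: Results overview.*

The swap result is the main one. We store each bit in a pair of agents and choose the types so that agents from different pairs never want to swap. One pair can read another without disturbing it, but only if its types fit into a certain interval. We therefore build one gadget that carries a bit from small type-values to large ones, and another that multiplies a bit while shrinking the type-values only by a constant factor. Together, they simulate circuits with feedback.

## 2 Swap Games

### 2.1 Profitable Swaps

For a fixed profile, let $a(w)$ and $b(w)$ be the smallest and the largest type on a neighbor of node $w$. These two numbers govern all swaps.

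**Lemma 1.** *Let agent $i$ be on node $p$ and agent $j$ on node $q$, with $t(i)\le t(j)$. If their swap is profitable, then*
$$a(q)<a(p),\qquad b(q)<b(p),\qquad 2t(i)<a(q)+b(p)<2t(j).\tag{1}$$
*If $p$ and $q$ are not adjacent, the converse holds too.*

*Proof.* Let $f_w(x)=\max\{x-a(w),\,b(w)-x\}$. The current costs are $f_p(t(i))$ and $f_q(t(j))$. The costs after the swap are at least $f_q(t(i))$ and $f_p(t(j))$, with equality if $p$ and $q$ are not adjacent. So a profitable swap satisfies
$$f_q(t(i))<f_p(t(i))\quad\text{and}\quad f_p(t(j))<f_q(t(j)).\tag{2}$$
Let $d=t(j)-t(i)$. If $f_p(t(i))=t(i)-a(p)$, then $f_p(t(j))\ge f_p(t(i))+d>f_q(t(i))+d\ge f_q(t(j))$, contradicting (2). Hence $f_p(t(i))=b(p)-t(i)$, and symmetrically $f_q(t(j))=t(j)-a(q)$. Substituting into (2) gives (1). Conversely, (1) gives $f_q(t(i))<b(p)-t(i)$ and $f_p(t(j))<t(j)-a(q)$, which imply (2). ∎

On cycles, this yields fast convergence.

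**Proposition 1.** *In the S-MDG on a cycle, every improving sequence has at most $n^3$ swaps.*

*Proof.* Replace each type by its rank among the distinct types. Let $\Phi\in[1,n^3]$ be the sum, over all edges, of the product of the ranks at the two endpoints. Consider a profitable swap as in Lemma 1, so $t(i)<t(j)$.

If $p$ and $q$ are not adjacent, then by (1) the two neighbors of $p$ have a larger rank sum than those of $q$. If they are adjacent, then $i$ is strictly closer to the other neighbor of $q$ than to the other neighbor of $p$, and the opposite holds for $j$. So the other neighbor of $p$ has the larger rank. In both cases, the integer $\Phi$ strictly increases. ∎

### 2.2 Switches

Fix $\Delta\ge3$. A *switch* consists of two non-adjacent nodes $u,v$ and two agents. It has the following parameters:

- a *window* $(\alpha,\beta)$, which is an open interval with *center* $c=(\alpha+\beta)/2$ and *right end* $\beta$;
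- a *span* $[\ell,c]$, where $\ell\le c$;
- an *offset* $o\in\{0,1,2\}$, which is $0$ unless stated otherwise.

The numbers $\alpha,\beta,c,\ell$ are multiples of $100$. The switch is *narrow* if $\ell=c$. Its *lower agent* has type $\ell-10+o$ and its *upper agent* has type $c+10+o$. A node of the switch is *true* if it holds the upper agent. The *value* of the switch is the truth value of $u$, and a *flip* is a swap of its two agents.

An *anchor* is a node that holds an agent of a prescribed type and is adjacent to exactly one switch node. Node $u$ has two neighbors $y$ and $z$. Node $v$ has a neighbor $y'$ and is adjacent to an anchor of type $\beta$. There are two kinds of switches.

- In a **follower**, $z$ is an anchor of type $\beta-1$, and $y,y'$ are nodes of switches with span $[\alpha,\beta]$.
- In a **relay**, $z$ is a node of a narrow switch with center $\beta$, and $y,y'$ are nodes of switches whose span starts at $\alpha$ and ends below $\beta$.

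We may *omit* $y'$, or both $y$ and $y'$. An omitted input counts as false and is replaced by an anchor, of type $\alpha$ for $y'$ and of type $\alpha-10$ for $y$.

Each of $u$ and $v$ has a third edge, its *outlet*. Through it, the node may serve as an input of one other switch, **provided that the span of the reading switch lies in the window of the switch being read**. An unused outlet leads to an anchor of type $c$. The one exception is a *capped* switch, where the outlet of $u$ leads to an anchor of type $\alpha+1$. Each switch node gets $\Delta-3$ further anchors of type $c$.

If $y'$ is present, we require in addition that:

- the switch of $y$ has a smaller offset than the switch of $y'$;
- a follower is capped;
- a relay is not capped, and its inputs $y,y'$ belong to narrow switches.

We complete a network of switches to a game as follows. Let all types so far lie in $[-T,T]$. Attach $\Delta-1$ new nodes to every anchor and put agents of type $4T$ on them. The number of switch nodes is even, so the number of anchors is even. Hence we can join the new nodes by a connected $(\Delta-1)$-regular circulant graph. The resulting graph is $\Delta$-regular. It is connected, since every switch node is adjacent to an anchor or to a node of a switch with a larger right end.

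A profile is *proper* if every switch holds its own two agents and all other agents are on their prescribed nodes. A network is *separated* if any two switches have different right ends, with one kind of exception. Switches $X_1,X_2$ may have windows $(\alpha_1,\beta)$ and $(\alpha_2,\beta)$ if $\alpha_1<\alpha_2$, switch $X_1$ is capped and omits $y'$, and $X_2$ is narrow.

We write $y\setminus y'$ for $y\wedge\neg y'$. The next lemma describes the dynamics completely.

**Lemma 2.** *In a proper profile of a separated network, the profitable swaps are exactly*

1. *the flips of followers whose value differs from $y\setminus y'$, and*
2. *the flips of relays whose value differs from both $y\setminus y'$ and $z$.*

*In particular, the profile stays proper.*

*Proof.* **Nodes outside the switches.** Each such node $w$ has $b(w)=4T$, so (1) excludes swaps between two of them. An agent in a switch pays at most $2T$ and would pay at least $3T$ on $w$.

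**Different switches.** Readers of a switch and its anchors of type $c$ contribute only types in $[\alpha+90,\beta-88]$. Hence every node $w$ of a switch satisfies $a(w)\ge\alpha-10$ and $|b(w)-\beta|\le12$, and it holds a type of at most $c+12$.

Suppose that (1) holds for nodes $p,q$ of different switches, and let $(\alpha,\beta)$ be the window at $q$. Then
$$\beta-12\le b(q)<b(p)<2t(j)-a(q)\le\beta+34.$$
Right ends are multiples of $100$, so both switches have right end $\beta$. They thus form an exceptional pair $X_1,X_2$. Both nodes $w$ of $X_1$ have $a(w)\le\alpha_1+1$. If $p$ is in $X_1$, then $a(p)<\alpha_2-10\le a(q)$. If $p$ is in $X_2$, then $a(q)+b(p)\le\alpha_1+\beta+13<\alpha_2+\beta-20\le2t(i)$. Both cases contradict (1).

**A single switch.** Let $o_1$ and $o_2$ be the offsets at $y$ and $y'$, with $o_1=0$ if $y$ is omitted. We have:

- $a(u)=\alpha-10+o_1$ if $y$ is false, and $a(u)\ge\alpha+1$ if $y$ is true;
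- $a(v)=\alpha$ if $y'$ is omitted, $a(v)=\alpha-10+o_2$ if $y'$ is present and false, and $a(v)\ge\alpha+10+o_2$ if $y'$ is true;
- if $y$ and $y'$ are both true, then $a(u)=\alpha+1$ in a follower and $a(u)=\alpha+10+o_1$ in a relay.

So $a(u)>a(v)$ if $y\setminus y'$ holds, and $a(u)<a(v)$ otherwise.

In a follower, $b(u)$ is $\beta+10+o_1$ if $y$ is true and $\beta-1$ otherwise, while $b(v)$ is $\beta+10+o_2$ if $y'$ is true and $\beta$ otherwise. So $b(u)>b(v)$ if $y\setminus y'$ holds, and $b(u)<b(v)$ otherwise. In a relay, $b(v)=\beta$. So $b(u)>b(v)$ if $z$ is true, and $b(u)<b(v)$ otherwise.

Thus the first two inequalities of (1) hold exactly in the cases listed in the lemma. In these cases, the sum in (1) is $S=\min\{a(u),a(v)\}+\max\{b(u),b(v)\}$. The maximum lies in $[\beta,\beta+12]$. The minimum lies in $[\alpha-10,\alpha+1]$, except in a relay with $y$ and $y'$ both true. There it is at most $\alpha+12$, and $z$ is false, so the maximum is $\beta$. Hence $2c-10\le S\le2c+13$. The lower agent has type at most $c-8$ and the upper agent has type at least $c+10$, so the rest of (1) holds. ∎

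### 2.3 Modules

A *reserve of scale $R$* is a switch with span $[-R,3R]$, a window containing $[-2R,R]$, and an unused outlet. Each reserve will carry a Boolean signal or its negation, and we always know which.

A reserve can be spent to obtain its signal with any span $[p,q]\subseteq[-R/4,R/4]$ whose ends are multiples of $100$. Attach a follower with window $(-R,3R)$ and span $[2q-R,R]$. Attach to it a second follower with window $(2q-R,R)$, span $[p,q]$ and any desired offset. Both omit $y'$. We call the second follower a *tap*. Its window contains $[-R/4,R/4]$, and both of its outlets are free. In a proper SE, by Lemma 2, one of its nodes shows the signal and the other shows its negation.

We use three kinds of *modules*. Each has a *scale* $s$, which is a multiple of $100$. **In the three descriptions, windows and spans are given in units of $s$.** The input $y'$ is omitted unless it is mentioned.

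**Conjunction.** Take two taps with span $[-3,9]$ and offsets $0$ and $1$, from reserves of scale at least $36s$. They provide the inputs $y,y'$ of a capped follower with window $(-3,9)$ and span $[-1,3]$. This follower is a reserve of scale $s$. By choosing which nodes of the taps it reads, we make it carry any desired conjunction of two literals of the two signals in every proper SE. If we omit both inputs instead, it carries the constant false.

**Duplicator.** Take four reserves for the same signal, each of scale at least $352s$. Spend them on taps $T_1,T_2,T_3,T_4$ with spans $[-28,84]$, $[-6,18]$, $[-11,33]$ and $\{88\}$. Their windows contain $[-88,88]$. Add three relays.

| Relay | Window | Span | $y$ from | $z$ from |
|---|---|---|---|---|
| $D_1$ (capped) | $(-28,88)$ | $[-10,30]$ | $T_1$ | $T_4$ |
| $D_2$ | $(-6,88)$ | $\{41\}$ | $T_2$ | $T_4$ |
| $D_3$ | $(-11,41)$ | $[-5,15]$ | $T_3$ | $D_2$ |

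Here $D_1$ and $D_2$ read different nodes of $T_4$. For each relay, we choose $y$ to show the same literal as $z$. By Lemma 2, all three relays then carry the signal in every proper SE in which the four reserves do. Now $T_1,T_2,T_3,D_1,D_3$ are reserves of scales $28s,6s,11s,10s,5s$. So four reserves have become five.

**Stage.** A stage is a chain of five relays. Each reads node $u$ of its predecessor and one narrow tap. The taps come from reserves of scale at least $80s$, and the nodes read from them all stand for one literal, the *power* of the stage.

| Relay | Window | Span | $y$ from | $z$ from |
|---|---|---|---|---|
| $B_1$ | $(0,10)$ | $[-2,5]$ | predecessor | tap $\{10\}$ |
| $B_2$ | $(-2,20)$ | $\{9\}$ | $B_1$ | tap $\{20\}$ |
| $B_3$ | $(-3,9)$ | $[-1,3]$ | tap $\{-3\}$ | $B_2$ |
| $B_4$ | $(-1,17)$ | $\{8\}$ | $B_3$ | tap $\{17\}$ |
| $B_5$ | $(-8,8)$ | $\{0\}$ | tap $\{-8\}$ | $B_4$ |

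By Lemma 2, each relay can only flip to the value of its predecessor, and it can do so exactly when its tap shows this value. The relay $B_1$ may read the relay $B_5$ of any stage whose scale $s'$ satisfies $5s<8s'$. So the scale can grow geometrically along a chain of stages. Alternatively, $B_1$ may take inputs $y$ and $y'$ from two such relays with increasing offsets. Finally, $B_3$ is a reserve of scale $s$.

To a module we charge the right ends of its relays and of its capped follower, if any. We also charge the right ends $3R$ and $R$ that arise when one of the reserves it produces is spent. This accounts for every switch. In units of $s$, the charged right ends are:

- conjunction: $9,3,1$;
- duplicator: $88,88,41,84,28,18,6,33,11,30,10,15,5$;
- stage: $10,20,9,17,8,3,1$.

The only repetition comes from $D_1$ and $D_2$, which form an exceptional pair. Therefore a network of modules is separated if the scales $s,s'$ of any two different modules satisfy
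$$ks\ne k's'\qquad\text{for all }k,k'\in\{1,\dots,88\}.\tag{3}$$

### 2.4 Simulating Circuits

A stage passes a bit on only when its power agrees with that bit. The following circuits are designed for this restriction.

A *powered circuit* is a list of Boolean *signals* $h_1,\dots,h_m$. The signal $h_1$ is constantly false. Every other signal is either a conjunction of two literals of earlier signals, or a *gate*, which stores a bit. A gate has an initial bit, an offset in $\{0,1,2\}$, a guard and a power.

- The *guard* has the form $y$, $\ y\setminus y'$ or $\neg(y\setminus y')$. Here $y,y'$ are literals of arbitrary gates, and the gate of $y$ has a smaller offset than the gate of $y'$. Over all guards, each literal is used at most once as $y$ or $y'$.
- The *power* is a literal of an earlier signal.

A gate is *excited* if its bit differs from its guard. The *run* of the circuit flips excited gates, one at a time, until none is left. The circuit is *valid* if in every state of the run at most one gate is excited, and the power of this gate equals its guard.

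Valid circuits can perform long computations. The proof does not involve the game, and we give it in Appendix A.

**Lemma 3.** *Given $K\ge2$, a Boolean circuit of size $|F|$ for a map $F:\{0,1\}^K\to\{0,1\}^K$, and $x\in\{0,1\}^K$, one can construct in polynomial time a valid powered circuit with $O(K+|F|)$ signals. Its run is finite, has at least $2^K-1$ flips, and ends with a designated gate storing the first bit of the iterate $F^{2^K}(x)$.*

We now show that the agents can be forced to execute the run.

**Lemma 4.** *Fix $\Delta\ge3$. Given a valid powered circuit with $m$ signals, one can construct in polynomial time an S-MDG on a $\Delta$-regular graph with $O(m^2\log m)$ nodes, a profile $\sigma$, and one switch per gate, called its driver, such that the following holds. In every maximal improving sequence from $\sigma$, the values of the drivers go through exactly the states of the run. The types have $O(m\log m)$ bits.*

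*Proof.* We may assume that $m$ exceeds a suitable constant. Let
$$J=\lceil\log_{8/7}m^3\rceil,\qquad Q=88\cdot80^J=m^{O(1)},\qquad R_k=m^4Q^{m-k}.$$
To build a module *at size $\rho$* means to give it a scale in $[\rho,1.1\rho]$ that is a multiple of $100$ and satisfies (3) with all earlier modules. We will use at most $m^3$ modules, all at sizes $\rho\ge m^4$. Condition (3) excludes at most $88^2m^3$ scales, so a suitable one exists and is easy to find.

**Construction.** We treat $h_1,\dots,h_m$ in order. When we come to $h_k$, every earlier signal has enough unspent reserves, all of scale at least $88R_k$. We first create four reserves for $h_k$ of scale at least $R_k$.

If $h_k$ is the constant or a conjunction, we build four conjunction modules at size $R_k$.

If $h_k$ is a gate, we build its *wire*, a chain of stages that all use the power of $h_k$. Their sizes are $\rho_1=R_m$ and $\rho_{j+1}=\min\{1.4\rho_j,R_k\}$, and we stop after four stages at size $R_k$. Consecutive stages fit together because $1.1\cdot1.4<8/5$. The taps are available because $80\cdot1.1=88$. The relays $B_3$ of the last four stages are the four reserves. The last relay of the wire is the driver, and it gets the offset of $h_k$.

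Next, we multiply the reserves of $h_k$ until there are as many as later signals need. This demand depends only on the circuit and on the sizes $\rho_j$, so it is known in advance. We work in rounds. If all current reserves have scale at least $R$, we feed groups of four into duplicators at size $R/400$. Afterwards, all reserves have scale at least $R/80$. A full round turns $r\ge4$ reserves into $r+\lfloor r/4\rfloor\ge8r/7$. So $J$ rounds meet any demand up to $m^3$, and the final scales are at least $R_k/80^J=88R_{k+1}$.

Finally, we connect the guards. The nodes $u$ and $v$ of a driver stand for the two literals of its gate. The first relay of each wire reads the literals $y,y'$ of the guard at these nodes. The outlets are free since no literal is used twice, and the offsets are ordered as required. The spans fit since first stages have scale at most $1.1R_m$ and all stages have scale at least $R_m$. If the guard is $\neg(y\setminus y')$, the first relay uses the negated power and the second relay reads its node $v$. In this case, by the value of the first relay we mean the truth value of $v$.

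Each wire has $O(m\log m)$ stages, so the total demand for reserves is $O(m^2\log m)$. Each duplicator adds one reserve. Hence there are $O(m^2\log m)\le m^3$ modules, and the bounds on the graph and the types follow. The network is separated by (3).

Let $\sigma$ be a proper profile in which all relays of each wire have the initial bit of its gate. All other switches have arbitrary values.

**The drivers follow the run.** We claim that every reachable profile has three properties:

1. the values of the drivers form a state of the run;
2. in the wire of a gate that is not excited, all relays agree with the driver;
3. in the wire of the excited gate, a possibly empty prefix has the value of the guard, and the remaining relays agree with the driver.

This holds in $\sigma$. Whatever the taps show, a relay in a wire can only flip to the value of its predecessor, or of the guard if it is the first relay. So the only relay in any wire that can flip is the first one after the prefix. If it is not the driver, the prefix grows. If it is the driver, the run advances by one step, and each wire again agrees with its driver throughout. Flips outside the wires do not affect the three properties.

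**The sequence does not stop early.** Suppose that a gate $h_k$ is excited in a reachable SE. No other gate is excited. So, by property 2, the four initial reserves of every earlier gate carry its bit. By Section 2.3 and induction along the construction, all reserves and taps for $h_1,\dots,h_{k-1}$ carry the current values of these signals. In particular, all taps of the wire of $h_k$ show its power. The power equals the guard because the circuit is valid. Hence the first relay after the prefix has a profitable flip, a contradiction. ∎

Our main result follows.

**Theorem 1.** *Fix $\Delta\ge3$. For infinitely many $n$, there is an S-MDG with $n$ agents on a $\Delta$-regular graph, and a profile from which every maximal improving sequence has length $2^{\Omega(\sqrt{n/\log n})}$. Moreover, Outcome is PSPACE-complete for the S-MDG on $\Delta$-regular graphs, even if all maximal improving sequences give the same answer.*

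*Proof.* Apply Lemmas 3 and 4 with $F$ the identity. Then $m=O(K)$ and $n=O(K^2\log K)$, and every maximal sequence has at least $2^K-1$ swaps.

For hardness, let $F$ be the transition map of a deterministic polynomial-space machine on $K$-bit configurations, and let $x$ be the initial configuration. Let halting configurations be fixed points whose first bit indicates acceptance. The machine halts within $2^K$ steps. So, in every maximal sequence, the upper agent of the designated driver ends on its node $u$ if and only if the machine accepts. ∎

## 3 Jump Games

Bilò et al. [2023] compute a JE of the J-HIS-MDG efficiently in special cases, such as paths or at most two empty nodes. For general instances, their existence proof suggests following improving jumps. We show that this can take exponential time however the jumps are chosen.

**Theorem 2.** *For infinitely many $n$, there is a J-HIS-MDG with $n$ agents, and a profile from which every maximal improving sequence has length $\Omega(2^{n/3})$. Moreover, Outcome is PSPACE-complete for the J-HIS-MDG, even if all maximal improving sequences give the same answer. Both claims hold for graphs of bounded degree with $O(n)$ nodes and integer types in $[0,n^2]$.*

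*Proof.* We arrange the agents in levels, so that a jump on one level forces all agents of the level below to jump. The upper levels double the number of jumps, and the lower levels use these jumps to run a cellular automaton.

Fix a cellular automaton with a finite alphabet and a rule $g$ that updates a cell from itself and its two neighbors. For some $k\ge3$, the cells $3,\dots,k$ are updated, and all other cells stay blank. Let $\gamma_\tau$ be the configuration at time $\tau$.

**Construction.** There are $M=k+K+1$ levels. Level $i$ has $r_i$ *movers* of type $\theta_i=i(i+1)/2$, where $r_i=2$ for $k<i<M$ and $r_i=1$ otherwise.

Each level $i<M$ is a clique. It has a node $(i,h)$ for every *position* $h$ modulo $50$, and one more node that holds a *sentinel* of type $\theta_i-1$. For $i\le k$, the node $(i,h)$ is replaced by one copy $(i,h,\lambda)$ for every *label* $\lambda$. A label assigns symbols to the cells $i,\dots,i+3$ and is blank outside $\{3,\dots,k\}$. Level $M$ is the single node $(M,1)$.

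Let $w_1=w_2=0$ and $w_i=4$ for $i\ge3$. The edges between levels are as follows, where (E1) and (E2) ignore labels.

- **(E1)** Join $(i,h)$ and $(i+1,H)$ unless $h-r_iH\in[1-r_i,\,w_i]$ modulo $50$.
- **(E2)** Join $(i,h)$ and $(i+2,H)$ unless $h-r_ir_{i+1}(H-1)\in[1-r_i,\,12]$ modulo $50$.
- **(E3)** For $i<k$, join $(i,h,\lambda)$ and $(i+1,h,\lambda')$ if the labels differ on a common cell.
- **(E4)** For $3\le i\le k$, join $(i,h,\lambda)$ and $(i-2,h-1,\lambda')$ if $\lambda(i)\ne g(\lambda'(i-1),\lambda'(i),\lambda'(i+1))$.

The graph is connected and has bounded degree.

Call a profile *good* if all sentinels are in place, all movers are on their levels, and there are integers $x_1,\dots,x_M$ with $x_M=1$ such that:

- **(I1)** $r_i(x_{i+1}-1)\le x_i\le r_ix_{i+1}$ and $x_i\ge r_ir_{i+1}(x_{i+2}-1)$, whenever the indices exist.
- **(I2)** One mover of level $i$ has position $x_i$. If $r_i=2$, the other has position $x_i-1$, or possibly $x_i-2$ if $x_i$ is odd.
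- **(I3)** For $i\le k$, the label of the mover agrees with $\gamma_{x_i}$.

We start from the good profile with $x_1=\dots=x_{M-1}=0$. We regard positions of movers as the integers given by (I2). For every multiple $N$ of $r_i$, we then have
$$\text{all movers of level }i\text{ have positions above }N-r_i\iff x_i\ge N.\tag{4}$$

**Costs in a good profile.** For any two movers, (I1), (I2) and (4) show that the difference in (E2) lies in $[1-r_i,12]$. So no edge (E2) joins two movers. By (I1) and (I3), neither does an edge (E3) or (E4).

The difference in (E1) lies in $[-4,w_i]$, and it is at least $1-r_i$ if $H<x_{i+1}$. Hence a mover of level $i$ has a neighbor on level $i+1$ exactly if her position is at most $N-r_i$, where from now on $N=r_ix_{i+1}$. We call such a mover *pushed*. She pays $\theta_{i+1}-\theta_i=i+1$, while any other mover of level $i$ pays at most $i$. By (4), level $i$ has a pushed mover exactly if $x_i<N$.

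**Profitable jumps keep the profile good.** Every empty node is adjacent to the sentinel and the movers of its level. So a sentinel, who pays $1$, cannot improve. For the same reason, a mover of level $i$ would pay at least $i+1$ on any other level. She would also pay at least $i+1$ next to a mover of a level above $i$ or below $i-1$. Thus her target lies on level $i<M$ and has no such neighbor.

By (E1), the position of the target has a representative $h$ with $N-r_i<h\le N+w_i$. If $h\le x_i$, then by (I2) a mover already has position $h$. The jump would then only change a label, which removes no edge (E1) and is not profitable. Hence $x_i<h\le x_i+6$. There are two cases.

- If $i\le2$, then $h=N=x_i+1$. For $i=2$, (I1) also gives $x_1=x_2$.
- If $i\ge3$, let $R=r_{i-2}r_{i-1}$. Every mover of level $i-2$ has a position $p$ with $-26\le p-R(h-1)\le0$. So (E2) and (4) force $x_{i-2}\ge R(h-1)$. Since $x_{i-2}\le r_{i-2}x_{i-1}\le Rx_i$, we get $h=x_i+1$, $\ x_{i-1}=r_{i-1}x_i$ and $x_{i-2}=Rx_i$.

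For $i\ge2$, the target is therefore adjacent to a mover of level $i-1$ by (E1). For $i=1$, it is adjacent to the sentinel. So the new cost is at least $i$, and the jumping mover must have been pushed. In particular, $x_i<N$. It follows that (I1) and (I2) hold after the jump, with $x_i$ increased by one.

If $i<k$, then $x_{i+1}=h$, and (E3) forces the new label to agree with $\gamma_h$ on the cells $i+1,i+2,i+3$. If $3\le i\le k$, then $x_{i-2}=h-1$, and (E4) does the same for cell $i$. Any cell not covered by these cases is blank. So (I3) holds too.

**The sequence does not stop early.** Let $i$ be the lowest level with a pushed mover. Then $x_j=r_jx_{j+1}$ for all $j<i$. Moving her to position $x_i+1$, with the correct label, gives a good profile in which she is not pushed. This jump is profitable.

Hence every maximal sequence ends with $x_i=r_ix_{i+1}$ for all $i<M$. So $x_i=2^K$ for all $i\le k$, and each of these levels has made $2^K$ jumps. For $k=3$ we have $n=3K+7$, which proves the lower bound.

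For hardness, let the automaton simulate a fixed deterministic linear-space machine for a PSPACE-complete language. We may assume that, on acceptance, the machine erases its tape and then stays on cell $3$. Choose $K=O(k)$ so that it halts within $2^K$ steps. The mover of level $3$ ends at position $2^K$ with the label given by $\gamma_{2^K}$. So she ends on one specific node if and only if the machine accepts. ∎

No agent is isolated in a good profile, or after any single jump from one. So Theorem 2 also holds when isolated agents are unhappy.

## 4 Conclusion

We have shown that the convergence guarantees for the Maximum Type-Distance Game cannot be made polynomial, for swaps or for jumps. For swaps on regular graphs, the transition happens between degree two and degree three, although equilibria can be constructed in linear time for every degree.

Our lower bounds use carefully chosen initial profiles. They do not show that finding *some* JE is hard, and the complexity of that problem remains open. Also, our swap construction uses type-distances of exponentially different sizes, while our jump construction does not. This leaves the following problem.

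**Question 1.** *If the types of an S-MDG are integers bounded by a polynomial in $n$, can a SE be reached from every profile by polynomially many improving swaps?*

## A Omitted Details from Section 2

*Proof of Lemma 3.* **The program.** Take a straight-line program with $O(K+|F|)$ instructions of the form $w:=\neg(p\wedge q)$, each assigning a different variable. On input $(\tau-1,\xi)$ with $1\le\tau\le2^K$, it computes:

- a *register* holding $(\tau,F(\xi))$;
- a variable $\mathit{go}$, which is true exactly if $\tau<2^K$;
- a *counter* $z_1,\dots,z_K$ holding the reflected Gray code of $\lceil\tau/3\rceil$, most significant bit first.

Make three copies of this program, called *blocks* $0,1,2$, with indices modulo $3$. The input variables of block $j$ are the register variables of block $j-1$.

We use one property of the Gray code. When the encoded number increases by one, exactly one bit $z_i$ changes, and its new value is $\neg(z_1\oplus\dots\oplus z_{i-1})$. Indeed, the $i$-th binary digit of the number is $z_1\oplus\dots\oplus z_i$, and the Gray bit that changes is at the position where the binary digit goes from $0$ to $1$.

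**The gates.** A variable $w$ is stored in *memory gates* $w_0,\dots,w_r$, which all agree while $w$ is not being written. Gate $w_0$ has offset $0$ and $w_r$ has offset $2$. For each use of $w$ as an operand, we set aside two private gates among $w_1,\dots,w_{r-1}$. They have offsets $0$ and $2$, and we denote them by $w^{(0)}$ and $w^{(2)}$. We take $r\ge1$ just large enough for this.

The instruction $w:=\neg(p\wedge q)$ has an entry gate $\mathit{in}$ and the following gates.

| Gate | Meaning | Guard |
|---|---|---|
| $d_0$ | $\mathit{in}\wedge\neg p$ | $(\neg p^{(0)})\setminus(\neg\mathit{in})$ |
| $d_1$ | $\mathit{in}\wedge p$ | $\mathit{in}\setminus(\neg p^{(2)})$ |
| $d_2$ | $d_1\wedge\neg q$ | $(\neg q^{(0)})\setminus(\neg d_1)$ |
| $\mathit{reset}$ | $d_1\wedge q$ | $d_1\setminus(\neg q^{(2)})$ |
| $\mathit{set}$ | $d_0\vee d_2$ | $\neg((\neg d_0)\setminus d_2)$ |
| $w_0$ | $\mathit{set}\vee w_r$ | $\neg((\neg\mathit{set})\setminus w_r)$ |
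| $w_1$ | $w_0\wedge\neg\mathit{reset}$ | $w_0\setminus\mathit{reset}$ |
| $w_i$, $2\le i\le r$ | $w_{i-1}$ | $w_{i-1}$ |
| $e_0$ | $\mathit{reset}\wedge\neg w_0$ | $(\neg w_0)\setminus(\neg\mathit{reset})$ |
| $e_1$ | $\mathit{set}\wedge w_r$ | $\mathit{set}\setminus(\neg w_r)$ |
| $\mathit{out}$ | $e_0\vee e_1$ | $\neg((\neg e_0)\setminus e_1)$ |

The gate $\mathit{out}$ of an instruction is the entry gate of the next one. After its last instruction, a block has an *exit gate* with guard $\mathit{out}\setminus(\neg\mathit{go}^{(2)})$, which counts as a use of $\mathit{go}$. The guard of the first entry gate of block $j$ is the negative literal of the exit gate of block $j+1$.

All gates other than memory gates are *control gates*. The gates $d_0$ and $e_0$ have offset $0$, and the other control gates have offset $1$. The last column of the table shows that the offsets are ordered as required and that no literal is used twice.

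**One instruction.** Suppose that all control gates of an instruction are false and that $\mathit{in}$ rises. Suppose also that $p$ and $q$ stay fixed, and that all instructions and exit gates that read $w$ have a false gate $\mathit{in}$ or $\mathit{out}$, respectively, in front of them. Then exactly one gate is excited at a time, in the following order.

1. One of the paths $(d_0,\mathit{set})$, $(d_1,d_2,\mathit{set})$ and $(d_1,\mathit{reset})$ rises.
2. After $\mathit{set}$, the gates $w_0,w_1,\dots,w_r$ rise, unless $w$ was already true. After $\mathit{reset}$, the gates $w_1,\dots,w_r,w_0$ fall, unless $w$ was already false.
3. The gate $e_1$ or $e_0$, respectively, rises, and then $\mathit{out}$ rises.

Now $w=\neg(p\wedge q)$. If $\mathit{in}$ later falls while $p$ and $q$ are unchanged, the same control gates fall one at a time in the same order, and no memory gate becomes excited.

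**The run.** We say that a block *rises* or *falls* when this happens to all its instructions in turn and then to its exit gate. A rise executes the program. A block is *down* if all its control gates are false.

Initially, the register of block $0$ holds $(0,x)$, and block $1$ is in the state it has after rising on this input. Blocks $0$ and $2$ are down, and their remaining variables are false. Only the first entry gate of block $2$ is excited. By the guards of the first entry gates, the run proceeds as
$$2\uparrow,\ 1\downarrow,\ 0\uparrow,\ 2\downarrow,\ 1\uparrow,\ 0\downarrow,\ 2\uparrow,\ \dots$$
The variables of block $j$ are read only later in block $j$ and in block $j+1$. They change only while block $j$ rises, and during this time block $j+1$ is down. So the assumptions made for one instruction always hold, and at most one gate is ever excited.

Count the initial state of block $1$ as the first rise. Then the $\tau$-th rise writes $(\tau,F^\tau(x))$ and increases the counter of its block by one. For $\tau=2^K$, the variable $\mathit{go}$ is false. The exit gate then does not rise, and the run ends. The designated gate is a memory gate for the first bit of $F^\tau(x)$ in the register of this last block.

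**The powers.** We list the gates in three groups.

1. First come the memory gates of the three counters, each counter in the order $z_1,\dots,z_K$. The gates of $z_i$ get the power $\neg(z_1\oplus\dots\oplus z_{i-1})$, computed from one memory gate of each of these variables. By the Gray code property, this is the new value of $z_i$ whenever $z_i$ changes.
2. Next come the control gates. Let $P_j$ be the parity of all counter bits of the two blocks other than $j$. It is constant while block $j$ rises or falls. Between a rise of block $j$ and its next fall, exactly one other block rises, and the same holds between a fall and the next rise. So $P_j$ has one value during all rises of block $j$ and the other value during all falls. The control gates of block $j$ get the literal of $P_j$ that is true during rises.
3. Last come the remaining memory gates. Their power is the gate $\mathit{set}$ of their instruction. It is true when they rise and false when they fall.

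An exclusive-or takes three conjunctions, so all these parities need $O(K)$ further signals. We insert each of them before the first gate that uses it. Now every power is a literal of an earlier signal, and it equals the guard whenever its gate is excited. So the circuit is valid. ∎
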